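# Minimax Limits of Change Point Detection in the Multivariate Singular Spectrum Analysis Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Change point detection by multivariate singular spectrum analysis (mSSA) watches for a rotation of the subspace spanned by the length-$L$ windows of $N$ time series. Alanqary, Alomar and Shah bounded the error in learning this subspace from $T$ samples, the rotation that suffices for detection, and the detection delay. We determine the minimax order of all three. We consider signals of order at most $k$ with a balanced pre-change spectrum and window energy of order $\lambda$, in Gaussian noise of variance $\sigma^2$. We assume $T\gtrsim L$ and $\lambda\gtrsim\sigma^2(N+\log T)$.

Let $\theta_*=\sigma\lambda^{-1/2}(L/T)^{3/2}$. For bounded conditioning, the minimax subspace error has order $\theta_*\sqrt{\log(2\min(k,N))}$. For fixed even $k$ and small angles $\theta$, the threshold for detection has order $\theta_*$. Above it, with false alarms controlled over a horizon $\gamma\ge T^2$, the minimax delay has order

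$$1+L\max\{(u/\theta^2)^{1/(4k-1)},\ (u/\theta^2)^{1/3},\ u\},\qquad u=\sigma^2\log\gamma/\lambda .$$

One family of examples gives the lower bound in all three regimes.

## 1 Introduction

The aim of sequential change point detection is to react quickly to a change while rarely raising a false alarm. Alanqary, Alomar and Shah [1] study this problem for $N$ noisy series that obey a common linear recurrence. Their algorithm estimates the span of the length-$L$ windows from a stacked Page matrix. It then runs a CUSUM test on the distance of new windows from that span. The size of a change is measured by $\delta$, the largest cosine between the old and new spans. We write $\theta=\sqrt{1-\delta^2}$.

We ask how far their guarantees can be improved by any method. The difficulty is that $\theta$ describes windows of one length only, whereas an optimal method may use much longer or much shorter stretches of data.

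**Contributions.** We prove matching upper and lower bounds. Consider the scaling of [1], in which $L=\sqrt{NT}$ and $\lambda\asymp NL$. Fix the noise level, the conditioning and an even order $k$, and let $N\le cT$. Under the assumptions of Section 4, the comparison is as follows, with $x=u/\theta^2$.

| Quantity | Guarantee in [1] | Minimax order |
|---|---|---|
| Subspace error | $(NT)^{-1/4}$ | $1/T$ |
| Smallest detectable $1-\delta$ | $(NT)^{-1/4}$ | $1/T^2$ |
| Delay | a bound of order at least $L(1+x)$ | $1+L\max\{x^{1/(4k-1)},x^{1/3},u\}$ |

Thus, at this window length, the number of series disappears from the first two rates. The dependence of the delay on $1-\delta$ improves from an inverse first power to an inverse cube root.

In contrast, the additive term $L$ in the delay can be reduced only slowly. Two signals with separated subspaces can agree to order $2k-1$ at the change point. Once the delay is below a fixed window length $L$, adding series therefore reduces it only as $N^{-1/(4k-1)}$.

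Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Problem Setup

### 2.1 Model

A signal is a sequence of row vectors $f(t)\in\mathbb R^N$, $t\ge1$. Its *lag matrix* $f_t\in\mathbb R^{L\times N}$ has rows $f(t),\dots,f(t+L-1)$. Let $V_f$ be the span of the columns of all the $f_t$, and let $P_f$ be the orthogonal projector onto it. The *order* of $f$ is the dimension of the space $\mathcal S(f)$ spanned by all forward shifts of its coordinates.

The training length is $T=ML$, with $M$ an integer. The stacked Page matrix is

$$Z_f=[f_1,\ f_{1+L},\ \dots,\ f_{1+(M-1)L}].$$

We write $|\cdot|$ for the Euclidean norm and $s_j$ for the $j$-th largest singular value. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the $\ell_2$ norm of a sequence.

**Property 2.1 (Bounded order and energy).** *The order of $f$ is at most $k$, and $\|f_t\|^2\le\kappa\lambda$ for all $t\ge1$.*

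**Property 2.2 (Balanced spectrum).** *The order $k_0$ of $f$ is positive, and $s_{k_0}(Z_f)^2\ge M\lambda$.*

**Property 2.3 (Persistence).** *$\|f_t\|^2\ge\lambda$ for all $t\ge1$.*

The model of [1] has $R$ factors of Hankel rank at most $G$, entries bounded by $R\Gamma_\alpha\Gamma_W$, and balanced-spectrum constant $K$. Its pre-change signals satisfy Properties 2.1 and 2.2 with

$$k=RG,\qquad\lambda=K^2NL/(RG),\qquad\kappa=RG(R\Gamma_\alpha\Gamma_W)^2/K^2 .$$

In [1], a lower bound on window energy is used only after the change. We also impose it before the change. This extra condition is used only to attain delays shorter than one window.

We observe $X(t)=f(t)+e(t)$ for $t<\tau$ and $X(t)=\tilde f(t)+e(t)$ for $t\ge\tau$, where $\tau>T$. The vectors $e(t)$ are independent $N(0,\sigma^2I_N)$.

We call $f$ *admissible* if it satisfies Properties 2.1–2.3. We call $(f,\tilde f)$ a *$\theta$-change* if $f$ is admissible, $\tilde f$ satisfies Properties 2.1 and 2.3, and

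$$\|P_fP_{\tilde f}\|\le\sqrt{1-\theta^2}.$$

Procedures may be randomized. They may know $\sigma,k,\lambda,\kappa,\theta$, but they do not know $f,\tilde f,\tau$.

### 2.2 Performance Measure

**Definition 2.1.** *A stopping time $\hat\tau>T$ is $(\gamma,d)$-reliable if both conditions below hold.*

1. *For every admissible $f$, $\mathbb P(\hat\tau\le T+\gamma)\le1/4$ when there is no change.*
2. *For every $\theta$-change and every $\tau\in(T,T+\gamma]$, $\mathbb P(\tau\le\hat\tau<\tau+d)\ge3/4$.*

*The minimax delay $d^*$ is the least integer $d$ for which such a stopping time exists.*

The first condition gives an average run length $ARL_0\ge3\gamma/4$.

Some uniformity in $\tau$ is needed for a lower bound. In [1], the delay $ARL_1$ is evaluated only for a change immediately after training. Consider a rule that stops at once with probability $1-p$, and otherwise runs their CUSUM test with threshold $p^{-1/2}$. By their Theorems 4.1 and 4.2, this rule has $ARL_0\to\infty$ and $ARL_1\to1$ as $p\to0$.

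## 3 Algorithms

For a sequence on $\mathbb Z_n$, let $\hat y(\omega)=\sum_ty(t)e^{-i\omega t}$ for $\omega\in(2\pi/n)\mathbb Z_n$. Define

$$\zeta(n,N,\beta)=\sigma\sqrt{2n}\,\big(\sqrt N+\sqrt{2\log(n/\beta)}\big).$$

### 3.1 Tapered Cross-Covariance

Take a block of $n$ observations, relabelled $1,\dots,n$, a ramp length $D\ge L$, and a level $\beta$. Define the taper

$$\chi(t)=\max\Big\{0,\ \min\Big\{1,\ \frac{t-L}{D},\ \frac{n-2L-t}{D}\Big\}\Big\}.$$

1. Draw independent vectors $\xi(t)\sim N(0,\sigma^2I_N)$. Set $X'=X+\xi$ and $X''=X-\xi$. Their noises $e',e''$ are independent, each with variance $2\sigma^2$.
2. Obtain $g$ from $\chi X'$ by setting to zero every Fourier coefficient of norm at most $2\zeta(n,N,\beta)$. By conjugate symmetry, $g$ is real.
3. Return the $L\times L$ matrix $W=\sum_t\chi(t)X''_tg_t^{\top}$.

**Subspace estimator.** Compute $W$ on the training block with $D=T/(8\kappa)$. Let $\hat P$ project onto the left singular vectors of $W$ whose singular values exceed $T\lambda/(8\kappa)$.

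### 3.2 Detectors

**Block detector, with block length $n$.** Compute $\hat P$ with $\beta=1/24$. Divide the later data into consecutive blocks of length $n$. On each block, compute $W$ with $D=n/8$ and $\beta=1/(24\gamma)$. Stop at the end of the first block for which

$$\|W\|\ge h:=\frac{n\lambda}{256k^2}\qquad\text{and}\qquad\|(I-\hat P)W\|\ge\frac\theta2\|W\|. \tag{1}$$

**Short detector, with even window $m\le L$.** Let $\hat X$ be the Fourier transform of the first $\lfloor T/2\rfloor$ observations. Choose an orthogonal projector $Q$ on $\mathbb R^N$, of rank at most $k$, that minimizes $\max_\omega|\hat X(\omega)(I-Q)|$.

Let $H_s(y)$ be the $m\times mN$ Hankel matrix with blocks $y(s+i+j)$, $0\le i,j<m$. Stop at time $s+2m-2$ for the first $s>T$ such that

$$\inf_y\ \max\{\|H_{s-2m}(XQ-y)\|,\ \|H_s(XQ-y)\|\}>\zeta_1:=\zeta\big(2m,k,1/(16\gamma)\big). \tag{2}$$

The infimum is over bounded signals $y$ of order at most $k$.

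The estimator and the block detector run in polynomial time. We make no computational claim for the short detector.

## 4 Theoretical Results

Throughout, let

$$\theta_*=\frac{\sigma}{\sqrt\lambda}\Big(\frac LT\Big)^{3/2},\qquad r_*=\min(k,N),\qquad u=\frac{\sigma^2\log\gamma}{\lambda},\qquad x=\frac u{\theta^2}.$$

### 4.1 Subspace Estimation

**Theorem 4.1.** *There are absolute constants $c,C>0$ for which the following holds. Suppose that $\kappa\ge18$, $L\ge200$, $2\le k\le L$, $0<\beta\le1/12$, and*

$$T\ge50\kappa^2L,\qquad\lambda\ge C\kappa\sigma^2\big(N+\log(T/\beta)\big).$$

*Let $\mathcal F$ be the class of signals with Properties 2.1 and 2.2.*

1. *For every $f\in\mathcal F$, with probability at least $1-3\beta$, the estimator of Section 3.1 satisfies*
$$\|\hat P-P_f\|\le C\kappa^{5/2}\theta_*\sqrt{\log(2r_*/\beta)}.$$
2. *For every estimator based on $X(1),\dots,X(T)$, there is an $f\in\mathcal F$ on which its error is at least $c\theta_*\sqrt{\log(2r_*)}$ with probability greater than $1/4$.*
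3. *If $N\ge2$ and the estimator uses the data only through $Z_XZ_X^\top$, then the statement in part 2 holds with error $c\theta_*T/L$.*

For bounded $\kappa$, parts 1 and 2 match uniformly in $k,N,L,T$. Part 3 covers every estimator built from the left singular vectors and singular values of the Page matrix, including that of [1].

### 4.2 Detection Delay and Feasibility

In this subsection, $c$ is sufficiently small and $C$ is sufficiently large, depending only on $k$ and $\kappa$. The constant $\kappa_0(k)\ge18$ is given by Lemma B.8.

**Assumption 4.1.** *The order bound $k\ge2$ is even, $\kappa\ge\kappa_0(k)$, and*

$$L\ge C,\qquad T\ge CL,\qquad\lambda\ge C\sigma^2(N+\log T),\qquad\gamma\ge T^2,\qquad0<\theta\le c .$$

**Theorem 4.2.** *Under Assumption 4.1, if $\theta\ge C\theta_*$, then $c\Psi\le d^*\le C\Psi$, where*

$$\Psi=1+L\max\{x^{1/(4k-1)},\ x^{1/3},\ u\}.$$

The three terms dominate when $u\le\theta^2$, when $\theta^2\le u\le1/\theta$, and when $u\ge1/\theta$, respectively. They correspond to three stages of the hardest change. The two signals first stay tangent to each other, then drift apart linearly in phase, and finally lose coherence.

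**Theorem 4.3.** *Under Assumption 4.1, if $\theta\le c\theta_*$, then $d^*>\gamma$.*

When $\theta\ge C\theta_*$, we have $\Psi\le CT\log\gamma$; see (10) below. Hence the delay passes from exceeding the whole horizon to being logarithmic in it as $\theta$ crosses the scale $\theta_*$.

We do not treat $T\asymp L$. For the window used in [1], that case corresponds to $N\gtrsim T$.

## A Related Work

We discuss three topics and then identify the tools that we borrow.

**Singular Spectrum Analysis.** The Page-matrix form of mSSA was introduced by Agarwal, Alomar and Shah [2] and applied to change detection in [1]. Nekrutkin [3] gives perturbation expansions for Hankel signal subspaces. These works analyze particular estimators.

The delay entry in our table comes from the proofs in [1]. To certify $ARL_0\ge\gamma$, their equation (34) needs a CUSUM threshold of at least $2\sigma^2L\log\gamma$. Their delay bound (52) is at least $2L$ plus this threshold divided by a drift. That drift is at most $(1-\delta)\kappa\lambda$.

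**Spectral Estimation and Shift-Invariant Signals.** The exponent $3/2$ is classical in frequency estimation [4, 5], and so is the frequency perturbation behind our estimation lower bound. Ding, Epperly, Lin and Zhang [6] and Fannjiang, Li and Liao [7] attain this exponent, up to logarithmic factors, for one series with separated frequencies. Theorem 4.1 holds for any number of series, assumes no sinusoidal form, and identifies the logarithmic factor.

Juditsky and Nemirovski [8] test for harmonic oscillations using the largest Fourier coefficient of a residual. Ostrovskii [9] obtains near-minimax denoising and detection for unknown recurrences. Both measure alternatives by signal norms rather than by an angle at a prescribed window. Our short detector follows the residual-testing idea of [8].

**Sequential Detection.** Our delay lower bound uses the standard combination of pigeonholing and change of measure; see Lai [10]. Definition 2.1 is a finite-horizon criterion of the kind studied by Huang and Veeravalli [11]. Subspace changes in independent observations are treated in [12].

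Liang, Tartakovsky and Veeravalli [13] express the asymptotically optimal delay through the growth of cumulative information, for a known pre-change law. Cube-root delays are known for changes in slope [14]. Theorem 4.2 identifies the slowest growth of information compatible with a subspace angle. It attains the corresponding delay with both signals unknown and with finite training data.

**Tools.** Our statistic combines data tapers [15], instrumental variables [16] and Gaussian splitting of observations [17]. The new step in its analysis is Lemma B.7. Lemma B.5 is a form of Turán's lemma [18]; see [19] for recent extrapolation bounds.

## B Proofs of Results in Section 4

### B.1 Definitions and Helper Lemmas

**Filters.** For a real vector $c$ and a sequence $y$ on $\mathbb Z_n$, write $(c\star y)(t)=\sum_jc_jy(t+j)$, with $j$ starting at $0$. If $c$ has length at most $n$, Parseval's identity gives

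$$\|c\star y\|\le|c|\max_\omega|\hat y(\omega)|. \tag{3}$$

Filters commute, and reversing a filter preserves the norm of its output. Summing $\|c\star y\|^2$ over an orthonormal basis of $\mathbb R^L$ gives $L\|y\|^2$.

**Gaussian estimates.** We use three standard facts.

**Lemma B.1.** *Let $e(1),\dots,e(n)\in\mathbb R^N$ be Gaussian white noise of variance at most $2\sigma^2$, and let $0\le\chi\le1$. Then $\max_\omega|\widehat{\chi e}(\omega)|\le\zeta(n,N,\beta)$ with probability at least $1-\beta$.*

*Proof.* Each norm has mean at most $\sigma\sqrt{2nN}$ and is $\sigma\sqrt{2n}$-Lipschitz in the standardized noise. Apply Gaussian concentration and a union bound. □

**Lemma B.2.** *Let $Y$ be a centered, jointly Gaussian matrix. Suppose that $\|\mathbb EYY^\top\|\le v$, $\|\mathbb EY^\top Y\|\le v$ and $\mathbb E\|Y\|_F^2\le rv$. Then, for every integer $p\ge1$,*

$$\mathbb P(\|Y\|^2>2\mathrm epv)\le2r\mathrm e^{-p}.$$

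*Proof.* Let $H$ be the symmetric dilation of $Y$. The noncommutative Khintchine inequality [20] gives $\mathbb E\operatorname{tr}H^{2p}\le(2p)^p\operatorname{tr}(\mathbb EH^2)^p$. The right side is at most $2r(2pv)^p$. Apply Markov's inequality. □

**Lemma B.3.** *Let $\mathbb P,\mathbb P'$ be the laws of the data under two mean sequences whose $\ell_2$ distance up to time $t$ is $\sigma\rho$. If an event $\mathcal A$ is determined by these data and independent randomization, then $\mathbb P'(\mathcal A)^2\le\mathrm e^{\rho^2}\mathbb P(\mathcal A)$.*

*Proof.* The likelihood ratio has second moment $\mathrm e^{\rho^2}$. Apply the Cauchy–Schwarz inequality. □

**Exponential sums.** The first result is the two-sided large sieve inequality.

**Lemma B.4 ([21]; also [7, Proposition 2.1]).** *If the frequencies $\omega_j$ are separated by at least $4\pi/m$ modulo $2\pi$, then*

$$\frac m2\sum_j|z_j|^2\le\sum_{l=0}^{m-1}\Big|\sum_jz_je^{i\omega_jl}\Big|^2\le\frac{3m}2\sum_j|z_j|^2 .$$

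**Lemma B.5.** *If $y$ is bounded and has order at most $q$, and $q\le m\le n$, then*

$$\sum_{t=s}^{s+n-1}|y(t)|^2\le C_q(n/m)^{2q-1}\sum_{t=s}^{s+m-1}|y(t)|^2 .$$

*Proof.* Put $\ell=\lfloor m/q\rfloor$. By boundedness, the shift by $\ell$ on $\mathcal S(y)$ is annihilated by a polynomial $\prod_{i=1}^q(z-z_i)$ with $|z_i|\le1$.

Reduce $z^j$ modulo this polynomial by Newton interpolation. The coefficient of $\prod_{l\le i}(z-z_l)$ is a sum of $\binom ji$ monomials in the roots. Hence

$$|y(t+j\ell)|\le C_q(j+1)^{q-1}\max_{0\le i<q}|y(t+i\ell)| .$$

Square this bound and sum over $s\le t<s+\ell$ and $0\le j\le n/\ell$. □

**Consequences of a balanced spectrum.** Property 2.2 concerns only one window in every $L$. The next lemma extends it to all offsets and excludes concentration near the ends of the training block.

**Lemma B.6.** *Let $f$ have Properties 2.1 and 2.2. There is a linear map $S$ on $V_f$ with $f_{t+1}=Sf_t$ and $\|S^q\|^2\le\kappa$ for all $q\ge0$. If $M\ge24\kappa$ and $D=T/(8\kappa)$, then every unit vector $c\in V_f$ satisfies*

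$$\sum_{L+D\le t\le T-2L-D}|c^\top f_t|^2\ge\frac{T\lambda}{2\kappa}.$$

*Proof.* Restriction to the first $L$ times maps $\mathcal S(f)$ onto $V_f$. Property 2.2 makes this map bijective, so the shift on $\mathcal S(f)$ induces $S$. On $V_f$,

$$M\lambda\,S^q(S^q)^\top\preceq S^qZ_fZ_f^\top(S^q)^\top=\sum_{j<M}f_{1+jL+q}f_{1+jL+q}^\top\preceq M\kappa\lambda I .$$

This proves the norm bound.

Put $j_0=\lfloor M/(4\kappa)\rfloor$ and, for $0\le q<L$, define

$$\Sigma_q=\sum_{j=j_0}^{M-j_0-1}f_{1+jL-q}f_{1+jL-q}^\top .$$

The matrix $\Sigma_0$ omits $2j_0$ blocks from $Z_fZ_f^\top$, so $\Sigma_0\succeq(M\lambda/2)I$ on $V_f$. Since $\Sigma_0=S^q\Sigma_q(S^q)^\top$, we get $\Sigma_q\succeq M\lambda I/(2\kappa)$ on $V_f$.

Now sum over $q$. All the times involved lie in the stated range, because $D\le(j_0-2)L$. □

**Noise in the cross-covariance.** The main estimate shows that the noise in $W$ is smaller by a factor $L/D$ in directions orthogonal to $V_f$.

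**Lemma B.7.** *Suppose that the signal throughout the block is $f$ and has Property 2.1. Write $W=A+B$, where*

$$A=\sum_t\chi(t)f_tg_t^\top,\qquad B=\sum_t\chi(t)e''_tg_t^\top .$$

*Set $\zeta=\zeta(n,N,\beta)$, $\varepsilon=L/D$, $p=\lceil\log(2r_*/\beta)\rceil$ and $b=14\sigma\sqrt{pLn\kappa\lambda}$. The columns of $A$ lie in $V_f$. With probability at least $1-3\beta$,*

$$\max_\omega|\widehat{\chi e'}(\omega)|\le\zeta,\qquad\|B\|\le b,\qquad\|(I-P_f)B\|\le\varepsilon b .$$

*Proof.* The claim about $A$ is immediate. We prove the remaining claims in four steps.

**Step I. Thresholding.** By Lemma B.1, the first inequality holds with probability at least $1-\beta$. Condition on a value of $e'$ for which it holds. At every retained frequency, $|\widehat{\chi f}|>\zeta$. At every discarded frequency, $|\widehat{\chi f}|\le3\zeta$. Consequently, at all frequencies,

$$|\hat g|\le2|\widehat{\chi f}|,\qquad|\hat g-\widehat{\chi f}|\le3\zeta. \tag{4}$$

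In particular, any scalar filter applied to $g$ has output norm at most twice that of the same filter applied to $\chi f$.

**Step II. Effect of the taper.** Regard the block as $\mathbb Z_n$. For $0\le j<L$, put $\psi_j=\chi-\chi(\cdot-j)$, so that $|\psi_j|\le\varepsilon$. A window that meets the support of $\chi$ or of some $\psi_j$ does not wrap around.

For $\psi\in\{\chi,\psi_j\}$, the matrix $(\psi f)_t$ is $f_t$ multiplied by a diagonal matrix. Also, $\operatorname{rank}f_t\le r_*$ on these windows. Thus, for unit $c\in\mathbb R^L$,

$$\|c\star(\psi f)\|^2\le n\kappa\lambda\|\psi\|_\infty^2,\qquad L\|\psi f\|^2\le r_*n\kappa\lambda\|\psi\|_\infty^2. \tag{5}$$

The same reasoning gives

$$c\star(\chi f)-\chi\cdot(c\star f)=\sum_jc_j(\psi_jf)(\cdot+j),\qquad\|c\star(\chi f)-\chi\cdot(c\star f)\|\le\varepsilon\sqrt{n\kappa\lambda}. \tag{6}$$

If $c\perp V_f$, then $\chi\cdot(c\star f)=0$.

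**Step III. Variances.** For $a,c\in\mathbb R^L$, we have $a^\top Bc=\langle e'',w^1_{a,c}+w^2_{a,c}\rangle$, where

$$w^1_{a,c}(s)=\chi(s)\sum_ja_j(c\star g)(s-j),\qquad w^2_{a,c}(s)=-\sum_ja_j\psi_j(s)(c\star g)(s-j).$$

Let $(\Pi,\varepsilon_\Pi)$ be either $(I,1)$ or $(I-P_f,\varepsilon)$, and put $E=Ln\kappa\lambda$. Below, $a$ is a unit vector in the range of $\Pi$, and $c$ is a unit vector in $\mathbb R^L$. Sums run over orthonormal bases of these spaces. We claim that, for $i=1,2$,

$$\sum_c\|w^i_{a,c}\|^2\le4E\varepsilon_\Pi^2,\qquad\sum_a\|w^i_{a,c}\|^2\le4E\varepsilon_\Pi^2,\qquad\sum_{a,c}\|w^i_{a,c}\|^2\le4r_*E\varepsilon_\Pi^2. \tag{7}$$

For $i=1$, reversing the filter $a$ and using (4) gives

$$\|w^1_{a,c}\|\le2\|c\star a\star(\chi f)\|.$$

If $\Pi=I$, all three bounds follow from (5). Suppose that $\Pi=I-P_f$. The sum over $c$ is at most $4L\|a\star(\chi f)\|^2\le4E\varepsilon^2$, by (6). The identity in (6) and Bessel's inequality give

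$$\sum_a\|c\star a\star(\chi f)\|^2\le\sum_j\|c\star(\psi_jf)\|^2 .$$

The other two bounds now follow from (5).

For $i=2$, Bessel's inequality gives $\sum_a\|w^2_{a,c}\|^2\le L\varepsilon^2\|c\star g\|^2$. Together with (4) and (5), this proves the last two bounds in (7).

For the first bound, use the standard basis for $c$, so that $y=c\star g$ is a shift of $g$. Telescoping $\psi_j$ yields

$$w^2_{a,c}(s)=\sum_{l=1}^{L-1}\big(\chi(s-l)-\chi(s-l+1)\big)\sum_{j\ge l}a_jy(s-j).$$

Each inner sum has norm at most $2\sqrt{n\kappa\lambda}$, by (4) and (5). Each outer factor has modulus at most $1/D$. Hence $\|w^2_{a,c}\|\le2\varepsilon\sqrt{n\kappa\lambda}$, which completes (7).

**Step IV. Concentration.** Conditionally on $e'$, the matrix $\Pi B$ is centered Gaussian. By (7), Lemma B.2 applies with $r=r_*$ and $v=32\sigma^2E\varepsilon_\Pi^2$. Since $64\mathrm e<14^2$, each of the two norm bounds fails with probability at most $\beta$. □

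**The hard pair of signals.** The following example gives all our lower bounds for detection.

**Lemma B.8.** *Let $k\ge2$ be even. There are positive constants $\kappa_0,L_0,\theta_0,C$, depending only on $k$, with the following property. Suppose that $\kappa\ge\kappa_0$, $L\ge L_0$, $M\ge k$ and $0<\theta\le\theta_0$. For every integer $\tau$, there is a $\theta$-change $(f,\tilde f)$ with both signals admissible and*

$$|\tilde f(t)-f(t)|\le C\sqrt{\lambda/L}\ \min\{\theta|s|^{2k-1},\ \theta|s|,\ 1\},\qquad s=\frac{t-\tau}L. \tag{8}$$

*The signal $f$ depends on $\tau$ only modulo $(k+2)L$.*

*Proof.* All constants in this proof depend only on $k$.

**Step I. Construction.** Put $r=k/2$ and $\eta_0=\pi/(2r+2)$. For $0<\eta\le\eta_0$ and $1\le j\le r$, let

$$\alpha_j=\frac{\pi j}{r+1},\qquad\alpha_{r+j}=\alpha_j+\eta .$$

For $1\le j\le k$, define

$$q_j=\frac{\eta}{\alpha_j\prod_{i\ne j}(\alpha_j^2-\alpha_i^2)} .$$

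Exactly one factor in the denominator vanishes as $\eta\to0$. After cancelling $\eta$, each $q_j$ is smooth and nonzero on $[0,\eta_0]$, and $q_j+q_{r+j}=0$ at $\eta=0$. Therefore $|q_j|\asymp1$ and $|q_j+q_{r+j}|\le C\eta$.

Let $v=N^{-1/2}(1,\dots,1)$. For an amplitude $\mu$ chosen below, set

$$f(t)=-\mu v\sum_{j\le r}q_j\sin(\alpha_js),\qquad\tilde f(t)=\mu v\sum_{j>r}q_j\sin(\alpha_js).$$

Both signals have order $k$, and $f$ has period $(k+2)L$.

**Step II. Size of the difference.** We have $\tilde f-f=\mu v\phi(s)$, where $\phi(s)=\sum_jq_j\sin(\alpha_js)$. The quantity $\phi(s)/\eta$ is the divided difference, at $\alpha_1^2,\dots,\alpha_k^2$, of the function

$$z\longmapsto\frac{\sin(s\sqrt z)}{\sqrt z}=\sum_{l\ge0}\frac{(-1)^ls^{2l+1}z^l}{(2l+1)!}.$$

For $|s|\le1$, its $(k-1)$-st derivative on $[0,\pi^2]$ is $O(|s|^{2k-1})$. Hence $|\phi(s)|\le C\eta|s|^{2k-1}$ in this range.

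For $|s|\ge1$, pairing the terms $j$ and $r+j$ gives $|\phi(s)|\le C\eta|s|$. Finally, $|\phi|\le C$ everywhere.

**Step III. Angle between the subspaces.** Consider the $2k$ functions on $[0,1]$

$$e^{i\alpha s},\qquad\frac{e^{i\alpha's}-e^{i\alpha s}}\eta,\qquad(\alpha,\alpha')=\pm(\alpha_j,\alpha_j+\eta),\quad j\le r .$$

At $\eta=0$, the second function is interpreted as $\pm ise^{i\alpha s}$. These functions are jointly continuous in $(s,\eta)$ and linearly independent for every $\eta\in[0,\eta_0]$.

By compactness, their Gram matrices have eigenvalues in a fixed interval $[c,C]$. Riemann sums converge uniformly in $\eta$. Thus, for $L\ge L_0$, the same holds for their normalized Gram matrices on the points $l/L$, $0\le l<L$.

Write a vector of $V_{\tilde f}$ as $\tilde y=(\sum_\alpha z_\alpha e^{i\alpha'l/L})_l$. Then $|\tilde y|\asymp\sqrt L|z|$. For any $y\in V_f$, the difference $\tilde y-y$ has coefficients $\eta z_\alpha$ on the functions of the second kind. Therefore $|\tilde y-y|\ge c\eta|\tilde y|$. Choose $\eta=\theta/c$ and $\theta_0=c\eta_0$.

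**Step IV. Admissibility.** By Step III, every lag matrix of either signal has squared norm of order $\mu^2L$.

Apart from the factor $v$, any $k$ consecutive Page blocks form a product of three matrices:

- the $L\times k$ matrix of sampled exponentials, with singular values of order $\sqrt L$;
- a diagonal matrix with entries of modulus of order $\mu$;
- a $k\times k$ Vandermonde matrix with nodes $e^{\pm i\alpha_j}$ or $e^{\pm i(\alpha_j+\eta)}$, $j\le r$.

The nodes are separated uniformly in $\eta$. Thus $s_k(Z)^2\ge c\lfloor M/k\rfloor\mu^2L$ for both signals.

Take $\mu^2$ to be a sufficiently large constant multiple of $\lambda/L$, and then take $\kappa_0\ge18$ sufficiently large. Properties 2.1–2.3 and (8) follow. □

In the notation of [1], this example has $R=1$ and $G=k$. Its entries are bounded when $\lambda\asymp NL$.

### B.2 Proof of Theorem 4.1

**Step I. Strength of the signal term.** Apply Lemma B.7 with $n=T$ and $\varepsilon=8\kappa/M$, and work on its event. For a unit vector $c\in V_f$, let $\nu=\|\chi\cdot(c\star f)\|$. Lemma B.6 gives $\nu^2\ge T\lambda/(2\kappa)$. By (3), (4) and (6),

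$$c^\top Ac=\langle\chi\cdot(c\star f),\ c\star g\rangle\ge\nu\big(\nu-\varepsilon\sqrt{T\kappa\lambda}-3\zeta\big).$$

The hypotheses on $M$ and $\lambda$ make each subtracted term at most $\nu/4$. Thus $A$ has column space $V_f$, and $s_{k_0}(A)\ge T\lambda/(4\kappa)$.

**Step II. Upper bound.** Since $p\le\log(T/\beta)$, the hypotheses also give $b<T\lambda/(8\kappa)$. By Weyl's inequality, exactly $k_0$ singular values of $W$ exceed $T\lambda/(8\kappa)$. The two projectors therefore have equal rank, and

$$\|\hat P-P_f\|=\|(I-P_f)\hat P\|\le\frac{\|(I-P_f)W\|}{s_{k_0}(W)}\le\frac{8\kappa\varepsilon b}{T\lambda}=896\,\kappa^{5/2}\sqrt p\,\theta_* .$$

This proves part 1.

**Step III. A family of alternatives.** Let $r=\min(\lfloor k/2\rfloor,N,\lfloor L/200\rfloor)$, so that $r\ge\max(1,r_*/400)$. Choose orthonormal row vectors $v_1,\dots,v_r\in\mathbb R^N$ and define

$$\omega_j=\frac{24\pi j+\pi/2}{L},\qquad\mu^2=\frac{24\lambda}L,\qquad f^{(0)}(t)=\mu\sum_{j\le r}v_j\cos(\omega_jt).$$

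Obtain $f^{(j)}$ by replacing $\omega_j$ with $\omega_j+\Delta$, where $0<L\Delta\le\pi/6$. The signed frequencies of each signal are separated by at least $16\pi/L$.

Each lag matrix has the form $(\mu/2)\Phi R_tV$. Here $V$ has rows $v_j$, and $\Phi$ has columns $(e^{\pm i\omega l})_{l<L}$. The matrix $R_t$ is block diagonal with blocks $(e^{i\omega t},e^{-i\omega t})^\top$. Lemma B.4 gives

$$\|f_t\|^2\le3\mu^2L/4=18\lambda .$$

Each block of $R_tR_t^*+R_{t+L}R_{t+L}^*$ has smallest eigenvalue $2-2|\cos L\omega|\ge1$. Therefore

$$s_{2r}(Z_f)^2\ge\lfloor M/2\rfloor\mu^2L/8\ge M\lambda .$$

All $r+1$ signals belong to $\mathcal F$.

**Step IV. Separation.** Fix $j\ge1$ and $j'\ne j$. Let $y$ be the vector $(e^{i(\omega_j+\Delta)l})_{l<L}$ minus any vector in the complexification of $V_{f^{(j')}}$. With $m=\lfloor L/2\rfloor$, form

$$y(l+m)-e^{i\omega_jm}y(l),\qquad0\le l<m .$$

This sequence has norm at most $2|y|$ and contains no term at frequency $\omega_j$. Its coefficient at $\omega_j+\Delta$ has modulus at least $m\Delta/2$. Its frequencies are $4\pi/m$-separated.

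Lemma B.4 gives $2|y|\ge(m\Delta/2)\sqrt{m/2}$. Since $m\ge L/3$,

$$\|P_{f^{(j)}}-P_{f^{(j')}}\|\ge L\Delta/30. \tag{9}$$

**Step V. Lower bound.** Choose $\Delta$ so that $\mu^2\Delta^2T^3=\sigma^2\log(2r)$. Then

$$L\Delta=\theta_*\sqrt{\log(2r)/24}\le\pi/6 .$$

By (9), the events $\mathcal A_j=\{\|\hat P-P_{f^{(j)}}\|<L\Delta/60\}$ are disjoint.

Suppose that $\mathbb P_j(\mathcal A_j)\ge3/4$ for all $j$. Then some $j\ge1$ has $\mathbb P_0(\mathcal A_j)\le1/(4r)$. Lemma B.3, with $\rho^2\le\log(2r)$, gives $9/16\le1/2$. This contradiction proves part 2.

**Step VI. Estimators based on the Page Gram matrix.** Use the two signals

$$f(t)=\mu(\cos\omega t,\ \sin\omega t,\ 0,\dots,0),\qquad\omega\in\{\omega_1,\omega_1+\Delta\}.$$

Let $U_\omega$ have rows $\mu(\cos\omega l,\sin\omega l,0,\dots,0)$, $0\le l<L$. Every lag matrix equals $U_\omega$ times an orthogonal matrix. By Lemma B.4, the two nonzero squared singular values of $U_\omega$ lie in $[6\lambda,18\lambda]$. Both signals therefore belong to $\mathcal F$, and (9) applies to their subspaces.

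By rotational invariance of the noise, $Z_XZ_X^\top$ has the same law as it would if $Z_X$ had mean $[U_\omega,\dots,U_\omega]$. The squared distance between these two means is at most

$$M\mu^2\Delta^2L^3=24M\lambda(L\Delta)^2 .$$

Set this quantity equal to $\sigma^2\log2$ and repeat Step V with $r=1$. The resulting error is at least $c\sigma/\sqrt{M\lambda}=c\theta_*T/L$. □

### B.3 Proof of Theorem 4.2

Constants may now depend on $k$ and $\kappa$. Since $\lambda\ge\sigma^2$ and $\theta\ge\theta_*$, we have $u\le\log\gamma$ and $x\le M^3\log\gamma$. Hence

$$L+\Psi\le CT\log\gamma\le C\gamma^{3/4}. \tag{10}$$

**Step I. Lower bound.** Let $\hat\tau$ be $(\gamma,d)$-reliable. If $d>\gamma^{3/4}/2$, then (10) already gives $d\ge c\Psi$.

Otherwise, round $d$ up to a multiple $d'$ of $(k+2)L$. We have $d'\le d+T\le\gamma^{3/4}$. Consider the change times

$$\tau_i=T+1+(i-1)d',\qquad1\le i\le\lfloor\gamma/d'\rfloor .$$

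Lemma B.8 supplies a $\theta$-change at each of these times, with the same pre-change signal $f$.

The events $\{\tau_i\le\hat\tau<\tau_i+d\}$ are disjoint subsets of $\{\hat\tau\le T+\gamma\}$. One of them therefore has probability at most $1/(4\lfloor\gamma/d'\rfloor)$ when there is no change. Under the corresponding change, it has probability at least $3/4$. Lemma B.3 and (8) give

$$\frac14\log\gamma\le\log\Big(\frac94\Big\lfloor\frac\gamma{d'}\Big\rfloor\Big)\le\frac{C\lambda}{\sigma^2}\min\Big\{\theta^2\Big(\frac dL\Big)^{4k-1},\ \theta^2\Big(\frac dL\Big)^3,\ \frac dL\Big\}.$$

Solving these three inequalities, and using $d\ge1$, yields $d\ge c\Psi$.

**Step II. Parameters of the block detector.** Let $n$ be the least multiple of $8L$ that is at least $C_1L(1+x^{1/3}+u)$. Use the notation of Lemma B.7, with $\varepsilon=8L/n$ and $\beta=1/(24\gamma)$. For sufficiently large $C_1$,

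$$\varepsilon^2\le\frac1{512k^2\kappa},\qquad16\zeta^2\le\frac{n^2\lambda}{16kL},\qquad b\le h,\qquad\varepsilon b\le\frac{\theta h}8. \tag{11}$$

The first inequality is immediate. For the second, (10) gives $\log n\le\log(CC_1\gamma)$, and so

$$\frac{\zeta^2}{n\lambda}\le\frac{4\sigma^2(N+2\log(n/\beta))}{\lambda}\le C(1+u+\log C_1).$$

The last two follow from $b/h\le C\sqrt{uL/n}$.

By Theorem 4.1, $\|\hat P-P_f\|\le\theta/8$ with probability at least $7/8$. Consider the pre-change blocks within the horizon and, if there is a change, the first complete post-change block. There are at most $\gamma$ such blocks. The conclusions of Lemma B.7 hold on all of them with probability at least $7/8$. We work on the intersection of these two events.

**Step III. Pre-change blocks do not cause an alarm.** If $\|W\|\ge h$ on a pre-change block, then

$$\|(I-\hat P)W\|\le\varepsilon b+\frac\theta8\|W\|\le\frac\theta4\|W\|.$$

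Thus (1) fails.

**Step IV. A post-change block causes an alarm.** The taper equals one on at least $n/2$ consecutive times. From the values of $\tilde f$ at these times, form a Hankel matrix with $n/4$ rows and $n/4$ column blocks.

This matrix has rank at most $k$. By Property 2.3, each row has squared norm at least $n\lambda/(4L)$. Its squared operator norm is therefore at least $n^2\lambda/(16kL)$. By (3),

$$\max_\omega|\widehat{\chi\tilde f}(\omega)|^2\ge\frac{n^2\lambda}{16kL}.$$

By (11), the maximizing frequency is retained, and there $|\hat g|\ge\frac34|\widehat{\chi\tilde f}|$. Hence $\|g\|^2\ge n\lambda/(32kL)$.

At each retained frequency, the noise has norm at most $|\hat g|/2$. It follows that $\langle\chi\tilde f,g\rangle\ge\|g\|^2/2$. Also, (5) and (11) give $\|\psi_j\tilde f\|\le\|g\|/4$. Consequently,

$$\operatorname{tr}A=L\langle\chi\tilde f,g\rangle-\sum_{j<L}\langle\psi_j\tilde f,g\rangle\ge\frac{L\|g\|^2}4\ge\frac{n\lambda}{128k}.$$

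Since $\operatorname{rank}A\le k$, we obtain $\|A\|\ge2h$ and $\|W\|\ge h$.

Every $y\in V_{\tilde f}$ satisfies $|(I-P_f)y|\ge\theta|y|$. Moreover, $\|(I-P_{\tilde f})W\|\le\varepsilon b$. Therefore

$$\|(I-\hat P)W\|\ge\theta\|W\|-2\varepsilon b-\frac\theta8\|W\|\ge\frac{5\theta}8\|W\|.$$

Thus (1) holds. This block ends before $\tau+2n$, and any alarm on a block straddling the change also lies in $[\tau,\tau+2n)$. We have proved that

$$d^*\le2n\le C(L+\Psi). \tag{12}$$

**Step V. Reduction to $k$ series.** Let $m$ be the least even integer that is at least $C_2(1+Lx^{1/(4k-1)})$, where $C_2\ge2k$ is chosen below. If $m>L$, then $L\le C\Psi$, and (12) completes the proof. Suppose that $m\le L$, and use the short detector.

Put $\zeta_0=\zeta(\lfloor T/2\rfloor,N,1/8)$. With probability at least $7/8$, all Fourier coefficients of the noise on the first half of the training block have norm at most $\zeta_0$.

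The vectors $f(t)$ span a space of dimension at most $k$. The projector onto this space is a candidate for $Q$, so

$$\max_\omega|\hat f(\omega)(I-Q)|\le2\zeta_0 .$$

Apply (3) to an orthonormal basis of $V_f$. This gives

$$\sum_{t\le\lfloor T/2\rfloor-L+1}\|f_t(I-Q)\|_F^2\le4k\zeta_0^2 .$$

Thus some $t_0\le T/2$ satisfies

$$\|f_{t_0}(I-Q)\|^2\le C\sigma^2(N+\log T)\le\frac\lambda{4\kappa}.$$

By Lemma B.6, $\|f_t(I-Q)\|^2\le\lambda/4$ for every $t\ge t_0$. Property 2.3 then gives $\|f_tQ\|\ge\sqrt\lambda/2$. Hence, for every $\theta$-change and every $t>T$,

$$\|(f_t-\tilde f_t)Q\|\ge\|(I-P_{\tilde f})f_tQ\|\ge\theta\sqrt\lambda/2. \tag{13}$$

**Step VI. Analysis of the short detector.** The observations used in (2) are independent of $Q$. Conditionally on $Q$, the noise $eQ$ is white in at most $k$ dimensions. By Lemma B.1, (3) and a union bound, with probability at least $7/8$,

$$\|H_s(eQ)\|\le\zeta_1\qquad\text{for all }T-2m<s\le T+\gamma .$$

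Work on this event and on the event of Step V. Taking $y=fQ$ in (2) shows that there is no false alarm within the horizon.

Suppose that (2) fails at $s=\tau$. Then some bounded signal $y$ of order at most $k$ satisfies

$$\|H_{\tau-2m}(fQ-y)\|\le3\zeta_1,\qquad\|H_\tau(\tilde fQ-y)\|\le3\zeta_1 .$$

Both differences have order at most $2k$, so both matrices have rank at most $2k$. In $H_s$, each of the $m$ consecutive times starting at $s+m/2$ occurs at least $m/2$ times. On its corresponding interval, each difference therefore has energy at most

$$36k\zeta_1^2/m\le C\sigma^2\log\gamma .$$

Apply Lemma B.5 with $q=2k$ to extend both bounds forward to intervals of length $3L$. Both extended intervals contain the length-$L$ window starting at $\tau+m/2$. By the triangle inequality and (13),

$$\theta^2\lambda\le C(L/m)^{4k-1}\sigma^2\log\gamma .$$

Equivalently, $(m/L)^{4k-1}\le Cx$. This constant does not depend on $C_2$, so a sufficiently large $C_2$ gives a contradiction.

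The short detector is therefore $(\gamma,2m)$-reliable, and $d^*\le2m\le C\Psi$. □

### B.4 Proof of Theorem 4.3

Take the pair in Lemma B.8 with $\tau=T+1$. Compare the change from $f$ to $\tilde f$ with the model in which the signal is $\tilde f$ at all times. The latter is an admissible no-change model.

The two means differ only during training. By (8), their squared distance divided by $\sigma^2$ satisfies

$$\rho^2\le\frac{C\lambda\theta^2T^3}{\sigma^2L^3}=C\frac{\theta^2}{\theta_*^2}\le\log2,$$

provided that $\theta\le c\theta_*$ with $c$ small enough.

Suppose that a detector is $(\gamma,d)$-reliable with $d\le\gamma$. The event $\{\hat\tau\le T+\gamma\}$ then has probability at least $3/4$ in the first model and at most $1/4$ in the second. Lemma B.3 gives $9/16\le1/2$, a contradiction. □
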